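# Sharp Population Thresholds for Linkage Discovery with Low-Order Probes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probe of order $j$ measures the interaction of $j$ loci of a fitness function against one background string. This paper asks how large a population of backgrounds must be before its probes of order at most $j$ determine the linkage of every function on $L$ bits with $k$-bounded epistasis. For fixed $1\le j<k$ the answer is $(\alpha+o(1))\binom{L}{k-j}$, where $\alpha$ is the least positive root of the matching polynomial of the complete $(k-j)$-uniform hypergraph on $k$ vertices. Below this size every population fails. Above it, a random population determines all Walsh coefficients with high probability. For $j=k-1$ we locate the threshold at $L-(\eta_k+o(1))\sqrt{2L}$, where $\eta_k$ is the largest zero of the $k$th Hermite polynomial. For functions with $s=L^{\Omega(1)}$ nonzero Walsh coefficients, the smallest population has size $\Theta(s^{1-j/k})$.

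## 1 Introduction

Perturbation methods learn about a fitness function by flipping a few bits in each member of a population. Usually the number of bits flipped at once is smaller than the number that interact. No single member then reveals the higher-order interactions. They can be seen only in the way low-order effects change from one member to another.

This paper determines how many members are needed before no interaction can remain hidden. One might expect it to be enough for the measurements to outnumber the unknown Walsh coefficients. We show that this is asymptotically right exactly when the order of epistasis is more than twice the order of the probes, and we find the correct constant in all other cases. For example, with epistasis of order 3 and pairwise probes, counting suggests $L/3$ members, while the threshold is $L-(1+o(1))\sqrt{6L}$. Random populations attain these thresholds, and no designed population improves on them.

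## 2 Background

The LINC procedure (Munetomo and Goldberg, 1999) applies order-2 probes to the members of a population. Heckendorn and Wright (2004) developed probes of arbitrary order. Their DETECT-LINKAGE algorithm needs $O(\log L)$ random backgrounds per mask to find the order-$j$ interactions of a function fixed in advance. To compute the Walsh coefficients they use probes of all orders up to $k$, as do Kargupta and Park (2001). Later algorithms need fewer evaluations, but evaluate arbitrary strings (Choi et al., 2008; Bshouty and Mazzawi, 2010). We keep the population and limit the order of the probes.

Algebraically, this is interpolation with multiplicities at vertices of the cube. The case $j=0$ concerns linear independence of random Boolean tensors (Abbe et al., 2015; Baldi and Vershynin, 2019), which Luh (2026) treats at the dimension threshold itself. We know of no earlier sharp threshold on the cube for $j\ge1$.

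The closest work on derivatives concerns points in general position in projective space. There, Alexander and Hirschowitz (1995) settled the case $j=1$, and conjectures of Fröberg (1985) and Iarrobino (1997) address larger $j$. The polynomial $\mu_{k,d}$ used below is the leading term of their prediction. Boij et al. (2026) prove Fröberg's conjecture for generic forms in many variables, in the range corresponding to $k>2j$. Statements about general points give no upper bound for bit strings, since the whole cube could lie in the exceptional set. Our results hold for random bit strings and include the range $k\le2j$.

The main outside ingredient is the tightness of Shearer's bound (Shearer, 1985) for subspaces of a tensor product, conjectured by Sattath et al. (2016) and proved by He et al. (2019). We transfer it to the cube by Lindeberg's replacement method (see Chatterjee, 2006). The transfer uses a variance estimate of the kind known for random tensors (Bryson et al., 2021).

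## 3 Notation

The integers $0\le j<k$ are fixed and $L\to\infty$. We write
$$d=k-j,\qquad n=\binom Ld .$$
The letters $c,C$ denote positive constants depending only on $k$. "With high probability" means with probability tending to 1.

A bit string $y$ is identified with the sign vector $x=\vec1-2y$. A **mask** is a subset $S$ of the loci $[L]=\{1,\dots,L\}$, and its **Walsh function** is $\psi_S(x)=\prod_{i\in S}x_i$. A function has **$k$-bounded epistasis** if it is a multilinear polynomial $f=\sum_{|E|\le k}w_E\psi_E$. These functions form a space $V_k$. The subspace with orthonormal basis $\{\psi_E:|E|=r\}$ is $H_r$.

By Theorem 3 of Heckendorn and Wright (2004), the **probe** with mask $S$ and background taken from $x$ is a partial derivative:
$$P(f,S,x)=\sum_{E\supseteq S}w_E\,\psi_{E\setminus S}(x)=\partial_Sf(x).$$
Its **order** is $|S|$. This formula also defines probes at arbitrary points over any field. Taylor's formula reads
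$$f(x+z)=\sum_S P(f,S,x)\,\psi_S(z).\tag{1}$$
Hence knowing the probes of order at most $j$ at a string is the same as knowing $f$ within Hamming distance $j$ of it.

## 4 Conclusive Populations

A **population** is a list $X=(x_1,\dots,x_N)$ of strings. It is **random** if its members are independent and uniform. Its **hidden space** is
$$K(X)=\{f\in V_k: P(f,S,x_t)=0\text{ for all }t\text{ and all }|S|\le j\}.$$
The population is **conclusive** if $K(X)=0$.

**Theorem 1** *(Conclusive Population) For $j\ge1$, the following are equivalent:*

1. *$X$ is conclusive.*
2. *The probes of order at most $j$ at $X$ determine every $f\in V_k$.*
3. *These probes determine, for every $f\in V_k$, whether any two loci are linked, that is, whether $f\notin V_1$.*

**Proof:** Linearity gives $1\Rightarrow2$, and $2\Rightarrow3$ is clear. By (1), a nonzero $f\in K(X)$ has degree greater than $j$. It therefore has linked loci, yet it has the same probes as the zero function. □

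A small example: let $L=4$, $k=2$, $j=1$ and $X=(0000,1111)$. There are 11 unknown coefficients and 10 probes. But both $(x_1-x_2)(x_3-x_4)$ and $(x_1-x_3)(x_2-x_4)$ are hidden, where subscripts here denote loci. So probes at different members can be linearly dependent.

For a vector $g=(g_T)_{|T|=d}$ define
$$A_g=\sum_Tg_T\,\partial_T,\qquad Z_r(g_1,\dots,g_N)=\{f\in H_r:A_{g_t}f=0\text{ for all }t\}.$$
Unless stated otherwise, $A_g$ is regarded as a map $H_k\to H_j$. Put $\chi_d(x)=(\psi_T(x))_{|T|=d}$ and $Z(X)=Z_k(\chi_d(x_1),\dots,\chi_d(x_N))$.

**Lemma 2** *Let $f\in H_k$, over a field of characteristic zero or greater than $k$. All probes of $f$ of order at most $j$ vanish at $x$ if and only if $A_{\chi_d(x)}f=0$. Consequently*
$$\dim Z(X)\le\dim K(X)\le\dim Z(X)+O(L^{k-1}).$$

**Proof:** The coefficients of $A_{\chi_d(x)}f$ are the order-$j$ probes at $x$. If they vanish, so do the lower-order probes, by Euler's identity
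$$(k-|S|)P(f,S,x)=\sum_{i\notin S}x_iP(f,S\cup\{i\},x).$$
Thus $Z(X)=K(X)\cap H_k$, and $H_k$ has codimension $O(L^{k-1})$ in $V_k$. □

The **matching polynomial** is
$$\mu_{k,d}(\alpha)=\sum_{0\le i\le k/d}\frac{k!}{i!\,(d!)^i\,(k-di)!}\,(-\alpha)^i .$$
Differentiating term by term gives
$$\mu_{k,d}'=-\binom kd\mu_{k-d,d}.\tag{2}$$

This is the signed independence polynomial of the graph on the $d$-subsets of $[k]$ in which intersecting sets are adjacent. A number $\alpha\ge0$ is *within Shearer's bound* if the signed independence polynomial of every induced subgraph is positive at $\alpha$. This holds if and only if $\mu_{k,d}>0$ on $[0,\alpha]$ (Scott and Sokal, 2005, Theorem 2.10).

Considering a one-vertex subgraph shows that $\mu_{k,d}$ has a least positive root $\alpha_{k,d}\le1$. Considering the $d$-subsets of $[k-d]$ shows that $\alpha_{k,d}\le\alpha_{k-d,d}$, where $\mu_{r,d}=1$ and $\alpha_{r,d}=\infty$ for $r<d$. Let $\mu^+_{k,d}$ equal $\mu_{k,d}$ on $[0,\alpha_{k,d}]$ and zero afterwards.

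We use the following case of Theorem 1.3 of He et al. (2019).

**Theorem 3** *(Tightness of Shearer's Bound) Let $\beta\in(0,1)$ be rational. For arbitrarily large $b$ there are subspaces $W_J\subseteq(\mathbb C^b)^{\otimes J}$ of dimension $\beta b^d$, one for each $d$-subset $J$ of $[k]$, such that $\sum_JW_J\otimes(\mathbb C^b)^{\otimes([k]\setminus J)}$ has codimension $\mu^+_{k,d}(\beta)\,b^k$ in $(\mathbb C^b)^{\otimes k}$.*

Their tensor factors may have different dimensions. Tensoring each factor with an auxiliary space makes the dimensions equal and arbitrarily large.

The rank in Theorem 3 is witnessed by a nonzero polynomial in the vectors spanning the $W_J$. So if each $W_J$ is instead spanned by $\beta b^d$ independent real Gaussian vectors, the codimension is almost surely at most $\mu^+_{k,d}(\beta)b^k$.

## 5 How Much a Population Leaves Hidden

We measure rank through a determinant. For $\lambda\ge1$ put
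$$\Gamma=\frac1n\sum_{t=1}^NA_{g_t}^{\mathsf T}A_{g_t},\qquad \Phi(g_1,\dots,g_N)=\ln\det(I+\lambda\Gamma).$$
The kernel of $\Gamma$ is $Z_k(g_1,\dots,g_N)$. The next lemma says that, by this measure, random strings are nearly as good as any random vectors whose second moments are no larger.

**Lemma 4** *(Replacement) Let $g_1,\dots,g_N$ be independent random vectors with $\mathbb E\,g_tg_t^{\mathsf T}\preceq I$, and let $X$ be a random population. Then*
$$\mathbb E\,\Phi(\chi_d(x_1),\dots,\chi_d(x_N))\ge\mathbb E\,\Phi(g_1,\dots,g_N)-C\lambda NL^{j-1/2}.$$

**Proof:** Replace the $g_t$ by the $\chi_d(x_t)$ one at a time. At a given step, condition on the other $N-1$ vectors. Let $\Gamma_0$ be their contribution to $\Gamma$, and put $G=(I+\lambda\Gamma_0)^{-1}$, so that $0\preceq G\preceq I$. Inserting a vector $g$ increases $\Phi$ by
$$\ln\det(I+\lambda M(g)),\qquad M(g)=\tfrac1nA_gGA_g^{\mathsf T}.$$

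Let $\overline M=\mathbb E\,M(\chi_d(x))$, and note that $\mathbb E\,\chi_d(x)\chi_d(x)^{\mathsf T}=I$. For each $h\in H_j$, the quantity $h^{\mathsf T}M(g)h$ is a positive semidefinite quadratic form in $g$. Hence $\mathbb E\,M(g_t)\preceq\overline M$. Since $\ln\det$ is concave and monotone,
$$\mathbb E\ln\det(I+\lambda M(g_t))\le\ln\det(I+\lambda\overline M).\tag{3}$$

For a string $x$ we have
$$M(\chi_d(x))=\frac1n\sum_{T,T'}\psi_{T\triangle T'}(x)\;\partial_T\,G\,\partial_{T'}^{\mathsf T}.$$
A nonempty set equals $T\triangle T'$ for at most $4^dL^{d-1}$ pairs $(T,T')$. Also $\sum_T\partial_T^{\mathsf T}\partial_T=\binom kdI$ on $H_k$. Orthogonality of the Walsh functions and the Cauchy–Schwarz inequality give, in Frobenius norm,
$$\mathbb E\|M(\chi_d(x))-\overline M\|^2\le\frac{4^dL^{d-1}}{n^2}\sum_{T,T'}\|\partial_TG\partial_{T'}^{\mathsf T}\|^2=\frac{4^dL^{d-1}}{n^2}\binom kd^2\operatorname{tr}G^2\le CL^{j-1}.$$

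On positive semidefinite matrices, the gradient $\lambda(I+\lambda M)^{-1}$ of $\ln\det(I+\lambda M)$ has norm at most $\lambda L^{j/2}$. Therefore
$$\mathbb E\ln\det(I+\lambda M(\chi_d(x)))\ge\ln\det(I+\lambda\overline M)-C\lambda L^{j-1/2}.$$
Combine this with (3) and sum over the $N$ steps. □

**Theorem 5** *(Random Population) If $X$ is random and $N/n\to\alpha$, then*
$$\mathbb E\dim Z(X)\le(\mu^+_{k,d}(\alpha)+o(1))\binom Lk .$$

**Proof:** Write $\mu^+=\mu^+_{k,d}$, and assume $\alpha>0$, since otherwise there is nothing to prove. Fix $\epsilon>0$ and a rational $0<\beta<\min(\alpha,1)$ with $\mu^+(\beta)\le\mu^+(\alpha)+\epsilon$. Take a large fixed $b$ from Theorem 3, and form $m=\lfloor L/b\rfloor$ disjoint blocks of $b$ loci. A *transversal* of a set of blocks is a mask consisting of one locus from each.

For each $t$ independently, choose a uniform set $J_t$ of $d$ blocks. Let $\xi_t$ have independent standard Gaussian coordinates on the transversals of $J_t$ and zero coordinates elsewhere. Put $g_t=\binom md^{1/2}\xi_t$. Then $\mathbb E\,g_tg_t^{\mathsf T}$ is a coordinate projection, so Lemma 4 applies.

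Fix a set $Q$ of $k$ blocks. Its transversals span a copy of $(\mathbb R^b)^{\otimes k}$ in $H_k$. The matrix $\Gamma$ built from the $g_t$ preserves this subspace and acts on it as
$$\frac{\binom md}{n}\sum_{t:\,J_t\subseteq Q}\xi_t\xi_t^{\mathsf T}\otimes I,\qquad\text{where }\frac{\binom md}{n}\to b^{-d}.\tag{4}$$
Each $d$-subset of $Q$ is chosen a binomial number of times, with mean tending to $\alpha b^d$. If $b$ is large enough, Chebyshev's inequality shows that all of them are chosen at least $\beta b^d$ times with probability at least $1-\epsilon/2$.

On that event, keep just the first $\beta b^d$ terms for each subset. This can only lower the eigenvalues of (4). The remaining sum is a random matrix whose size and distribution do not depend on $L$. By Theorem 3, its rank is almost surely at least $(1-\mu^+(\beta))b^k$. Hence there is a $\gamma>0$, independent of $L$, such that for large $L$, with probability at least $1-\epsilon$, the matrix (4) has at least that many eigenvalues exceeding $\gamma$.

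The subspaces for different $Q$ are orthogonal, and $b^k\binom mk\sim\binom Lk$. Thus
$$\mathbb E\,\Phi(g_1,\dots,g_N)\ge(1-\mu^+(\alpha)-2\epsilon-o(1))\binom Lk\ln(1+\lambda\gamma).$$

Now let $\Gamma_X$ be the matrix built from the population. Since $\ln(1+\lambda\theta)\le\ln\lambda+\theta$ for $\theta>0$,
$$\mathbb E\ln\det(I+\lambda\Gamma_X)\le(\ln\lambda)\,\mathbb E\operatorname{rank}\Gamma_X+\frac Nn\binom kd\binom Lk,$$
where the last term is $\mathbb E\operatorname{tr}\Gamma_X$. The error in Lemma 4 is $O(\lambda L^{k-1/2})$. Divide by $\binom Lk\ln\lambda$, let $L\to\infty$, and then let $\lambda\to\infty$. This gives
$$\liminf_{L\to\infty}\ \mathbb E\operatorname{rank}\Gamma_X\Big/\binom Lk\ge1-\mu^+(\alpha)-2\epsilon .$$
Finally let $\epsilon\to0$. □

The matching lower bound uses the recursion behind Fröberg's inequality (Fröberg, 1985).

**Theorem 6** *(Arbitrary Population) If $N/n\to\alpha$, then for arbitrary real vectors $g_1,\dots,g_N$,*
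$$\dim Z_k(g_1,\dots,g_N)\ge(\mu^+_{k,d}(\alpha)-o(1))\binom Lk .$$

**Proof:** We may assume $\alpha<\alpha_{k,d}$. Let $z_r(t)$ be the minimum of $\dim Z_r(g_1,\dots,g_t)$ over all choices of vectors. Each minimum is attained outside a proper algebraic set, so one sequence $g_1,\dots,g_N$ attains them all.

The operators $A_g$ commute. Hence $A_{g_{t+1}}$ maps $Z_k(g_1,\dots,g_t)$ into $Z_j(g_1,\dots,g_t)$, with kernel $Z_k(g_1,\dots,g_{t+1})$. It follows that
$$z_k(t+1)\ge z_k(t)-z_j(t).$$

For each $\beta\ge0$ we have $z_j(\lfloor\beta n\rfloor)\le(\mu^+_{j,d}(\beta)+o(1))\binom Lj$. This is trivial if $j<d$, and otherwise it follows from Theorem 5 in degree $j$ with the same $d$. Sum over $t$, using $z_j\le\binom Lj$, Fatou's lemma, and $n\binom Lj\sim\binom kd\binom Lk$:
$$z_k(N)\Big/\binom Lk\ge1-\binom kd\int_0^\alpha\mu^+_{j,d}(\beta)\,\mathrm d\beta-o(1).$$
Since $\alpha<\alpha_{j,d}$, Equation (2) shows that the right side is $\mu_{k,d}(\alpha)-o(1)$. □

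## 6 Removing the Last Hidden Functions

At $\alpha=\alpha_{k,d}$, Theorem 5 leaves a hidden space of dimension $o(L^k)$. We now show that $o(L^d)$ further members remove it entirely.

**Lemma 7** *(Rare Mask) For any family of $m\ge1$ masks of size at most $k$, some mask $S$ with $|S|\le j$ is contained in at least one and at most $Cm^{1-j/k}$ of them.*

**Proof:** Use induction on $j$. If $j=0$ or $m=1$, take $S=\emptyset$. Otherwise the masks cover $v\ge1$ loci, and $m\le(2v)^k$. Some covered locus $i$ lies in at most $km/v\le2km^{1-1/k}$ masks. Delete $i$ from these masks, apply the case $(k-1,j-1)$ to them, and add $i$ to the mask obtained. The resulting exponent is $\frac{k-1}k\cdot\frac{k-j}{k-1}=1-j/k$. □

**Lemma 8** *Let $M$ be a matrix of polynomials of degree at most $e$ over a field $\mathbb F$, with rank $\rho$ over the field of rational functions. Substitute independent uniform elements of a finite set $\Omega\subseteq\mathbb F$ for the variables. The expected rank of the result is at least $(1-e/|\Omega|)\rho$.*

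**Proof:** Take a nonsingular $\rho\times\rho$ submatrix. Its determinant has degree at most $e\rho$. At a point where the submatrix has corank $q$, constant row operations make $q$ rows vanish, so the determinant has a zero of multiplicity at least $q$. The average multiplicity of a nonzero polynomial on a power of $\Omega$ is at most its degree divided by $|\Omega|$ (Dvir et al., 2013, Lemma 8). □

The next theorem extends the nonzero-probe bound of Heckendorn and Wright from one function to a space of functions. The triangular system in its proof is a crude form of the rank bound for inclusion matrices of Keevash (2008).

**Theorem 9** *(Subspace Probing) Let $\mathbb F$ have characteristic other than 2. Let $\Omega=-\Omega$ be a finite subset with $|\Omega|\ge2$, and let $x$ be uniform in $\Omega^L$. If $U\subseteq V_k$ has dimension $D\ge1$ over $\mathbb F$, then the map $f\mapsto(P(f,S,x))_{|S|\le j}$ has expected rank at least $cD^{j/k}$ on $U$.*

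**Proof:** Order masks first by size and then by $\sum_{i\in E}2^i$. The nonzero elements of $U$ have $D$ distinct leading masks. At least $D/(k+1)$ of these have a common size $r$. For each such $E$, choose $f_E\in U$ with leading term $\psi_E$. If $r\le j$, the map is injective on the span of the $f_E$ by (1), and we are done. So let $e=r-j\ge1$.

Apply Lemma 7 to this family of leading masks. Enlarge the resulting $S$ to size $j$ inside a member $E$ that contains it. Record $(S,E)$, delete all members containing $S$, and repeat. Each round deletes at most $CD^{1-j/k}$ members. We obtain at least $cD^{j/k}$ pairs with
$$S_a\subseteq E_a,\qquad S_a\not\subseteq E_b\ \text{ for }a<b.$$

Color the loci with $e$ colors, and call a mask *rainbow* if it has exactly one locus of each color. By averaging, some coloring makes at least a fraction $e!/e^e$ of the sets $E_a\setminus S_a$ rainbow. Keep only those pairs, and let $\rho$ be their number.

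Let $M(x)_{ab}=P(f_{E_b},S_a,x)$, a polynomial of degree at most $e$. Let $M^*$ retain only its rainbow monomials. If $x^\sigma$ denotes $x$ with color class $i$ multiplied by $\sigma_i$, then
$$M^*(x)=2^{-e}\sum_{\sigma\in\{\pm1\}^e}\sigma_1\cdots\sigma_e\,M(x^\sigma).$$
Each $x^\sigma$ is uniform, so $\mathbb E\operatorname{rank}M^*(x)\le2^e\,\mathbb E\operatorname{rank}M(x)$.

The polynomial matrix $M^*$ is nonsingular. To see this, multiply row $a$ by $\psi_{S_a}$, divide column $b$ by $\psi_{E_b}$, and substitute $x_i=\tau^{-2^i}$. The entries become polynomials in $\tau$. At $\tau=0$, entry $(a,b)$ is 1 if $S_a\subseteq E_b$ and $E_b\setminus S_a$ is rainbow, and is 0 otherwise. This matrix is triangular with unit diagonal.

Finally, $M^*$ is linear in each color class. Apply Lemma 8 to one class at a time, over the field of rational functions in the remaining classes. This gives $\mathbb E\operatorname{rank}M^*(x)\ge2^{-e}\rho$, and hence $\mathbb E\operatorname{rank}M(x)\ge4^{-e}\rho$. □

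**Corollary 10** *In the setting of Theorem 9, draw independent backgrounds until no nonzero element of $U$ is hidden. The expected number drawn is at most $CD^{d/k}$.*

**Proof:** Let $D_t$ be the dimension still hidden after $t$ draws. While $D_t\ge1$, concavity gives
$$D_t^{d/k}-D_{t+1}^{d/k}\ge\tfrac dk\,D_t^{-j/k}(D_t-D_{t+1}).$$
By Theorem 9, the right side has conditional expectation at least $cd/k$. The total decrease is at most $D^{d/k}$. □

**Theorem 11** *(Population Threshold) Let $N\big/\binom L{k-j}\to\alpha$.*

1. *If $\alpha<\alpha_{k,k-j}$, then for large $L$ no population of size $N$ is conclusive. Every such population has $\dim K(X)\ge(\mu_{k,k-j}(\alpha)-o(1))\binom Lk$. For a random population, $\dim K(X)/\binom Lk\to\mu_{k,k-j}(\alpha)$ in probability.*
2. *If $\alpha>\alpha_{k,k-j}$, a random population of size $N$ is conclusive with high probability.*

**Proof:** Lemma 2 and Theorem 6 give the lower bound in part 1. Theorem 5 matches it in expectation, so Markov's inequality gives convergence in probability.

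For part 2, the first $\lceil\alpha_{k,d}n\rceil$ members leave a hidden space of expected dimension $o(L^k)$. By Corollary 10 with $\Omega=\{\pm1\}$ and Jensen's inequality, the expected number of further members needed is $o(n)$. There are $(\alpha-\alpha_{k,d}+o(1))n$ available, so Markov's inequality finishes the proof. □

## 7 Probes of Order $k-1$

In this section $j=k-1\ge1$. Since $\mu_{k,1}(\alpha)=(1-\alpha)^k$, the threshold is asymptotic to $L$. We now find the next term.

The Hermite polynomial $\mathrm{He}_k(z)$ equals $z^k\mu_{k,2}(z^{-2})$. Its largest zero is therefore
$$\eta_k=\alpha_{k,2}^{-1/2}.$$
For example, $\eta_2=1$, $\eta_3=\sqrt3$ and $\eta_4=\sqrt{3+\sqrt6}$.

Flipping a locus in all members does not affect conclusiveness. So we may assume that the population consists of the all-zeros string and bit strings $y_1,\dots,y_{N-1}$. For a random population, the $y_t$ remain independent and uniform.

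By (1), the functions hidden at the all-zeros string are $f(x)=F(x-\vec1)$ with $F\in H_k$. The probes of $f$ at $\vec1-2y_t$ are those of $F$ at $-2y_t$. Lemma 2 then gives
$$K(X)\cong Z[Y]:=\Big\{F\in H_k:\sum_iy_i\,\partial_iF=0\text{ for all }y\in Y\Big\},\tag{5}$$
where $Y$ is the span of $y_1,\dots,y_{N-1}$.

**Lemma 12** *(Dual Population) Work over $\mathbb F=\mathbb R$, or over $\mathbb F=\mathbb F_p$ with $p>k$. Suppose $Y\subseteq\mathbb F^L$ has the basis $\mathbf e_i-\ell_i$ for $v<i\le L$, where $\mathbf e_i$ is a unit vector and $\ell_i\in\mathbb F^v$ is supported on the first $v$ coordinates. Then $Z[Y]$ is isomorphic to the space $Z_k(\chi_2(\ell_{v+1}),\dots,\chi_2(\ell_L))$ of polynomials in $v$ variables.*

**Proof:** The space $Y$ is the kernel of the surjection $\pi(z)=(z_1,\dots,z_v)+\sum_{i>v}z_i\ell_i$. A homogeneous polynomial $F$ of degree $k$ has zero derivative along $Y$ exactly when $F=F_0\circ\pi$ for a polynomial $F_0$ in $v$ variables.

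Such an $F$ is multilinear exactly when $\partial_i^2F=0$ for all $i$. For $i\le v$, these conditions say that $F_0$ is multilinear. Given this, the condition for $i>v$ says that $2A_{\chi_2(\ell_i)}F_0=0$. □

Thus the loci themselves act as a population of $L-v$ backgrounds of length $v$, probed to order $k-2$. These backgrounds are neither independent nor Boolean. We deal with this by reducing modulo a suitable prime.

For the next two lemmas, fix $0<\epsilon<\eta_k$. Let $v\sim(\eta_k-\epsilon)\sqrt{2L}$ and $u=L-v$. The **weight** of a vector is its number of nonzero coordinates. Call a $v$-dimensional subspace $W\subseteq\mathbb F_p^L$ **good** if $Z[W^\perp]=0$ and all nonzero vectors of $W$ have weight at least $L/2$.

**Lemma 13** *There is a prime $p\in[L^{1/10},2L^{1/10}]$ for which at least $(1-o(1))p^{uv}$ subspaces are good.*

**Proof:** We have $u/\binom v2\to(\eta_k-\epsilon)^{-2}>\alpha_{k,2}$. Choose $\alpha'$ strictly between these two constants, and put $u'=\lceil\alpha'\binom v2\rceil$ and $r=\binom vk$.

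By Theorem 11 with string length $v$ and probe order $k-2$, there are $u'$ sign vectors $\ell$ whose stacked matrices $A_{\chi_2(\ell)}$ have rank $r$. Take a nonsingular $r\times r$ submatrix. Its entries are $0,\pm1$, so its determinant has absolute value at most $r^{r/2}$. If it has corank $c_p$ modulo $p$, then $p^{c_p}$ divides the determinant. Hence
$$\sum_pc_p\ln p\le\tfrac r2\ln r .$$
The sum of $\ln p$ over the primes in the stated interval has order $L^{1/10}$. So one of them has $c_p=o(r)$. Fix this prime.

Now draw $\ell_{v+1},\dots,\ell_L$ independently and uniformly from $\mathbb F_p^v$. With indeterminates in place of the first $u'$ vectors, the stacked matrix has quadratic entries and rank at least $r-c_p$. By Lemma 8, those $u'$ random vectors leave a kernel of expected dimension at most $c_p+2r/p=o(v^k)$. The number of remaining vectors has order $v^2$. By Lemma 2 and Corollary 10 with $\Omega=\mathbb F_p$, they remove this kernel with high probability. So the space $Y$ of Lemma 12 has $Z[Y]=0$ with high probability.

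The space $W=Y^\perp$ consists of the vectors $(a,(a\cdot\ell_i)_{i>v})$ with $a\in\mathbb F_p^v$. For $a\ne0$, the last $u$ coordinates are independent and uniform. Hence $W$ contains a nonzero vector of weight below $L/2$ with probability at most $p^v\,2^L\,p^{v-L/2}=o(1)$. The $p^{uv}$ choices of the $\ell_i$ give distinct subspaces, which proves the count. □

The following Fourier argument is in the spirit of work on random matrices over finite fields (Maples, 2010).

**Lemma 14** *Let $p$ be as in Lemma 13, and let $y_1,\dots,y_u$ be independent uniform bit strings. Uniformly over good $W$, the probability that they span $W^\perp$ modulo $p$ is at least $(1-o(1))p^{-uv}$.*

**Proof:** For a uniform bit string $y$, let $\phi(a)=\mathbb E\exp(2\pi\mathrm i\,a\cdot y/p)$. If $a$ has weight $q$, then $|\phi(a)|\le\cos(\pi/p)^q\le\exp(-q/p^2)$. For every subspace $W'$,
$$\Pr(y\perp W')=\frac1{|W'|}\sum_{a\in W'}\phi(a).\tag{6}$$

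Call a nonzero vector *light* if its weight is below $L/4$. Put $\delta=p^{v+1}\exp(-L/(4p^2))$, so that $\delta=o(1/L)$. If $\dim W'\le v+1$, the nonzero vectors that are not light contribute at most $\delta$ in absolute value to the sum in (6). In particular, all the $y_t$ lie in $W^\perp$ with probability at least
$$p^{-uv}(1-\delta)^u=(1-o(1))p^{-uv}.$$

If they lie in $W^\perp$ without spanning it, they are all orthogonal to some $W'\supset W$ of dimension $v+1$. We show that this has probability $o(p^{-uv})$.

There are at most $2p^{u-1}$ such spaces $W'$. Those without a light vector contribute at most
$$2p^{u-1}\,p^{-u(v+1)}(1+\delta)^u=O(1/p)\,p^{-uv}.$$

Suppose instead that $W'$ contains a light vector $a$. Then $W'=W+\mathbb F_pa$. Every light vector of $W'$ is a multiple of $a$, since two independent light vectors would have a nonzero combination in $W$ of weight below $L/2$. So (6) gives
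$$\Pr(y\perp W')\le p^{-v}\big(\Pr(y\perp a)+\delta\big).$$
Conditioning on all but one coordinate in the support of $a$ shows that $\Pr(y\perp a)\le1/2$. If $a$ has weight at least $p^3$, then (6) gives $\Pr(y\perp a)\le1/p+\exp(-p)\le2/p$. Summing over light $a$, these spaces contribute at most
$$p^{-uv}\Big((pL)^{p^3}(2/3)^u+2^Lp^{L/4}(3/p)^u\Big)=o(p^{-uv}).$$
□

**Theorem 15** *(Hermite Threshold) Let $j=k-1\ge1$ and $0<\epsilon<\eta_k$.*

1. *For large $L$, no population with $N\le L-(\eta_k+\epsilon)\sqrt{2L}$ is conclusive.*
2. *A random population with $N\ge L-(\eta_k-\epsilon)\sqrt{2L}$ is conclusive with high probability.*

**Proof:** In part 1, the real span $Y$ has codimension $v\ge(\eta_k+\epsilon)\sqrt{2L}$. After permuting loci, it has a basis as in Lemma 12. The number of vectors $\ell_i$ is at most
$$L\le\big((\eta_k+\epsilon)^{-2}+o(1)\big)\binom v2 .$$
Since $(\eta_k+\epsilon)^{-2}<\alpha_{k,2}$, Theorem 6 with string length $v$ and $d=2$ gives $Z[Y]\ne0$.

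In part 2, it suffices to take the smallest allowed $N$. Put $u=N-1$ and $v=L-u$. The events of Lemma 14 are disjoint for different $W$, and by Lemma 13 their probabilities sum to $1-o(1)$. So with high probability, the integer linear system $A_{y_t}F=0$, $1\le t\le u$, has full column rank modulo $p$. It then has full column rank over $\mathbb R$, and (5) gives $K(X)=0$. □

## 8 Functions with Few Walsh Coefficients

Call a population **$s$-conclusive** if its probes of order at most $j$ distinguish any two functions in $V_k$ that each have at most $s$ nonzero Walsh coefficients.

We use Theorem 1 of Bshouty and Mazzawi (2010). For $m\ge2$, it gives a set of $O(m\log L/\log m)$ bit strings with the following property. Every nonzero real multilinear polynomial in the bits, with degree at most $k$ and at most $m$ monomials, is nonzero somewhere on the set. We include the all-zeros string to allow for a constant term.

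**Theorem 16** *(Sparse Threshold) Fix $\gamma>0$, and let $L^\gamma\le s\le\binom Lk$. The smallest $s$-conclusive population has size $\Theta(s^{1-j/k})$.*

**Proof:** Let $f\ne0$ be the difference of two such functions. By Lemma 7, there is an $S$ with $|S|\le j$ for which $\partial_Sf$ is nonzero and has $O(s^{1-j/k})$ Walsh terms. Each term expands into at most $2^k$ monomials in the bits. Take as population the set above, with a suitable $m=\Theta(s^{1-j/k})$. Then some member has $P(f,S,x)\ne0$. Since $\log L=O(\log m)$, the population has size $O(m)$.

For the lower bound, let $v$ be the largest integer with $\sum_{r\le k}\binom vr\le s$. Then $v\le L$ and $v=\Theta(s^{1/k})$. The population must distinguish all $k$-bounded functions of the first $v$ loci. These form a space of dimension $\Theta(v^k)$, and each member imposes $O(v^j)$ linear conditions on it. Hence $N=\Omega(v^{k-j})$. □

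## 9 What the Thresholds Mean for Linkage Detection

The table compares the asymptotic thresholds with the size at which the probes first outnumber the Walsh coefficients.

| $k$ | $j$ | Counting bound | Threshold |
|---|---|---|---|
| 2 | 1 | $L/2$ | $L-\sqrt{2L}$ |
| 3 | 1 | $L^2/6$ | $L^2/6$ |
| 3 | 2 | $L/3$ | $L-\sqrt{6L}$ |
| 4 | 2 | $L^2/12$ | $\frac12(1-\sqrt{2/3})L^2\approx0.0918L^2$ |
| 5 | 2 | $L^3/60$ | $L^3/60$ |
| 5 | 3 | $L^2/20$ | $\frac1{30}(5-\sqrt{10})L^2\approx0.0613L^2$ |

If $k>2j$, then $\mu_{k,d}(\alpha)=1-\binom kd\alpha$. Probing a random population then determines $f$ from $(1+\epsilon)\binom Lk$ evaluations, by solving a linear system. If $k\le2j$, then $\mu_{j,d}<1$ on $(0,\alpha_{j,d}]$, and (2) shows that the threshold is strictly above the counting bound. The loss reflects the relations $A_gA_hf=A_hA_gf$ between probes at different members.

These sizes depend on combining the probes for different masks. DETECT-LINKAGE judges each order-$j$ mask $S$ by its own probes alone. If $N<\min\{s,\binom{L-j}d\}$, some nonzero combination $h$ of $N+1$ order-$d$ Walsh functions avoiding $S$ vanishes on the population. That rule then misses the hyperedge $S$ of the function $\psi_Sh$. For $k=3$, $j=2$ and $s$ proportional to $L$, it therefore needs $\Omega(L)$ members to be always correct. Theorem 16 shows that $\Theta(L^{1/3})$ well-chosen members already contain all the information.

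## 10 Conclusions

Low-order probes at a population determine higher-order epistasis once the population passes a sharp threshold. The threshold is the first root of a matching polynomial. Below it, the same polynomial gives the fraction of the degrees of freedom that a random population leaves undetermined, and no population does asymptotically better. When the probes are one order short of the epistasis, random populations are also optimal in the second-order term.

The results assume fixed $k$ and exact function values, and the proofs give no useful rate of convergence. The sparse bound concerns uniqueness and does not supply an efficient decoder. Such a decoder, and the sensitivity of recovery to noise just above the threshold, are left open.
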